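# INFORMATION GEOMETRY AND ALTERNATING SAMPLING PROCEDURES

Claude

*Autonomous unpublished manuscript*

**Summary**

Let $\pi$ be a distribution on a product space. Draw $Q_n$ from its conditional distribution given $P_n$, and $P_{n+1}$ from its conditional distribution given $Q_n$. We prove that the five points inequality of Csiszár and Tusnády has an exact counterpart for this two-block Gibbs sampler. It holds whenever one family of conditional distributions is an exponential family whose natural parameter has a log-concave marginal density. After $n$ rounds the informational divergence from $\pi$ is then at most $\Delta/n$, where $\Delta$ is a transportation cost from the starting point. Under relative strong log-concavity the bound decreases geometrically, with the best possible ratio. The result covers the density proportional to $\exp(-\beta D(P\|Q))$ on two bounded convex sets of positive measures on a finite set, for every $\beta>0$.

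A second theorem concerns incomplete samples of size $N$ from a finite dimensional convex model with a log-concave prior. There data augmentation contracts the divergence by a factor $1-c/N$, with $c$ an absolute constant, and mixes in $O(N\log N)$ rounds from every starting point.

*AMS subject classifications.* Primary 60J22, 94A17. Secondary 62B10, 65C05, 49Q22.

*Key words and phrases:* Gibbs sampler, five points property, informational divergence, transportation inequality, data augmentation, proximal sampler.

## 1. Introduction

Csiszár and Tusnády (1984) traced the convergence of the EM algorithm in convex models, and of the Arimoto–Blahut algorithms, to one inequality. Let $P_0,Q_0,P_1,\dots$ arise by minimizing a function $d$ alternately in its two variables. Their three and four points properties, which involve an auxiliary function $\delta\ge0$, combine to

$$\delta(P,P_{n+1})+d(P_{n+1},Q_n)\le \delta(P,P_n)+d(P,Q)\tag{1.1}$$

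for all $P,Q$. Summation over $n$ gives convergence to the global minimum.

In Bayesian statistics and in sampling algorithms, each minimization is replaced by a random draw. Let $\pi$ be a distribution on $\mathcal P\times\mathcal Q$ with marginals $\pi_1,\pi_2$. Let $K_p$ be its conditional distribution given the first coordinate, and $M_q$ that given the second. By *alternating sampling* we mean the Markov chain

$$Q_n\sim K_{P_n},\qquad P_{n+1}\sim M_{Q_n},\qquad n=0,1,\dots$$

Denote the distributions of $P_n,Q_n$ by $\rho_n,\sigma_n$, and put $D_n=D(\sigma_n\|\pi_2)$, where $D$ is the Kullback–Leibler divergence. This is also the divergence of the distribution of $(P_{n+1},Q_n)$ from $\pi$. If $\pi$ has density proportional to $e^{-\beta d}$, alternating minimization is the formal limit $\beta\to\infty$.

A random draw typically misses the minimum by an amount proportional to the dimension, so (1.1) is lost along individual trajectories. Our main result is that it survives for distributions, with no error term. Put

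$$\Delta(\nu,\rho)=\inf E\,\delta(P^*,P),\tag{1.2}$$

the infimum taken over all couplings of $P^*\sim\nu$ and $P\sim\rho$. We give conditions under which, for some $\alpha\ge0$ and every $\nu$,

$$(1+\alpha)\,\Delta(\nu,\rho_{n+1})+D_n\le\Delta(\nu,\rho_n)+D(\nu\|\pi_1).\tag{1.3}$$

Section 2 derives (1.3) from suitable three and four points properties. Section 3 verifies these when $\{K_p\}$ is an exponential family with natural parameter $p$ and $\pi_1$ is log-concave (Theorem 2). In particular they hold for the informational divergence on convex sets, with the same $\delta$ as in the deterministic theory (Theorem 3).

When $P$ is the empirical distribution of missing observations, it need not have a density, and Section 3 does not apply. Section 4 treats this case by a different method (Theorem 4). Applications are given in Section 5. Throughout, we count rounds and assume that the conditional distributions are sampled exactly.

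The closest earlier results concern the proximal sampler of Lee, Shen and Tian (2021), in which $K_p$ is Gaussian. Chen, Chewi, Salim and Wibisono (2022) proved a $1/n$ bound for it, for log-concave targets, using the heat flow. Gopi et al. (2023) introduced a non-Euclidean version. For that version Gu, Shi and Tian (2026) proved contraction of the $\chi^2$-divergence under a Poincaré inequality, and named an entropic counterpart as their main open question. Under relative strong log-concavity Theorem 2 supplies one, and an example shows that it cannot in general be a contraction of the divergence itself.

Ascolani, Lavenant and Zanella (2024) bound the divergence for random scan Gibbs samplers with smooth log-concave targets. Inequalities resembling (1.3), but with a discretization error, were used for Langevin algorithms by Durmus, Majewski and Miasojedow (2019) and, with Bregman transportation costs, by Ahn and Chewi (2021). Earlier work on data augmentation is discussed in Section 5.

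## 2. General sufficient conditions for the convergence of alternating sampling

Let $\mathcal P$ be a Polish space, $\mathcal Q$ a standard Borel space, and $\delta:\mathcal P\times\mathcal P\to[0,\infty]$ lower semicontinuous. The data processing inequality gives

$$D_n\ge D(\rho_{n+1}\|\pi_1)\ge D_{n+1}.\tag{2.1}$$

We shall use the convexity of the cost (1.2), cf. Villani (2009), Theorem 4.8: for measurable families $\nu_q,\mu_q$ and any distribution $\sigma$,

$$\Delta\Big(\int\nu_q\,d\sigma,\int\mu_q\,d\sigma\Big)\le\int\Delta(\nu_q,\mu_q)\,d\sigma.\tag{2.2}$$

We say that the *three points property* holds with constant $\alpha\ge0$ if

$$(1+\alpha)\,\Delta(\nu,M_q)\le D(\nu\|M_q)\quad\text{for all }q\text{ and }\nu.\tag{2.3}$$

We say that the *four points property* holds if

$$D(K_{p'}\|K_p)\le\delta(p,p')\quad\text{for all }p,p'.\tag{2.4}$$

**Theorem 1.** *The properties (2.3) and (2.4) imply (1.3), for every initial distribution $\rho_0$ and every distribution $\nu$ on $\mathcal P$. Consequently, for $n\ge1$,*

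$$D_{n-1}\le D(\nu\|\pi_1)+\frac{\Delta(\nu,\rho_0)}{1+(1+\alpha)+\dots+(1+\alpha)^{n-1}}.\tag{2.5}$$

*Proof.* We may suppose that the right side of (1.3) is finite. Take any coupling of $P^*\sim\nu$ and $P_n$. Given both, draw $Q_n$ from $K_{P_n}$, and let $\gamma$ be the distribution of $(P^*,Q_n)$. We expand $D(\gamma\|\pi)$ by the chain rule in both orders.

Given $P^*$, the distribution of $Q_n$ is a mixture of the measures $K_{P_n}$. By the convexity of the divergence and (2.4),

$$D(\gamma\|\pi)\le D(\nu\|\pi_1)+E\,D(K_{P_n}\|K_{P^*})\le D(\nu\|\pi_1)+E\,\delta(P^*,P_n).$$

Now let $\nu_q$ be the distribution of $P^*$ given $Q_n=q$. Then $\int\nu_q\,d\sigma_n=\nu$ and $\int M_q\,d\sigma_n=\rho_{n+1}$. Hence (2.3) and (2.2) give

$$D(\gamma\|\pi)=D_n+\int D(\nu_q\|M_q)\,\sigma_n(dq)\ge D_n+(1+\alpha)\Delta(\nu,\rho_{n+1}).$$

Comparing the two bounds and taking the infimum over couplings proves (1.3).

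If the right side of (2.5) is finite, all terms in (1.3) are finite by induction. Multiply the inequality with index $j$ by $(1+\alpha)^j$ and add over $j<n$. The transportation costs telescope, and $D_j\ge D_{n-1}$ by (2.1). This gives (2.5). □

*Remark.* The comparison point $P^*$ is never moved. It is only coupled afresh to the chain after each round. Thus we do not need two copies of the chain to approach each other.

## 3. Exponential families and convex sets

For a differentiable convex function $\phi$ write

$$B_\phi(p,p')=\phi(p)-\phi(p')-\langle\nabla\phi(p'),p-p'\rangle .$$

The three points property will come from a transportation inequality due essentially to Bobkov and Ledoux (2000); see also Cordero-Erausquin (2017). We prove the form we need, which allows constraints.

**Lemma 1.** *Let $\mathcal P\subset\mathbb R^k$ be open and convex, and let $\phi$ be a differentiable convex function on $\mathcal P$. Let $M$ be a distribution with density $e^{-W}$, where $W-\phi:\mathcal P\to(-\infty,\infty]$ is convex. Then, with $\delta=B_\phi$, we have $\Delta(\nu,M)\le D(\nu\|M)$ for every $\nu$.*

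*Proof.* We may assume $D(\nu\|M)<\infty$. Let $f_0=e^{-W}$ and $f_1$ be the densities of $M$ and $\nu$. By McCann (1997), Section 4, there is a coupling of $X_0\sim M$ and $X_1\sim\nu$ such that each $X_t=(1-t)X_0+tX_1$, $0<t<1$, has a density $f_t$ with

$$f_t(X_t)\le f_0(X_0)^{1-t}f_1(X_1)^t\quad\text{a.s.}$$

(This is the Jacobian equation for the monotone transport, combined with the concavity of $\log\det$.) Put $R_t=(1-t)\phi(X_0)+t\phi(X_1)-\phi(X_t)\ge0$. Since $W-\phi$ is convex,

$$\log\frac{f_t}{f_0}(X_t)\le t\log\frac{f_1}{f_0}(X_1)-R_t .$$

The expectation of the left side is a divergence, so it is non-negative. Thus $ER_t/t\le D(\nu\|M)$. As $t\downarrow0$ we have $R_t/t\to B_\phi(X_1,X_0)$, and Fatou's lemma completes the proof. □

Let $\mu$ be a non-zero $\sigma$-finite measure on $\mathcal Q$ and $\eta:\mathcal Q\to\mathbb R^k$ a measurable map. Suppose that $A(p)=\log\int e^{\langle p,\eta\rangle}d\mu$ is finite on an open convex set $\mathcal P$. Consider the distribution $\pi$ given by

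$$\pi_1(dp)=e^{-V(p)}dp,\qquad K_p(dq)=e^{\langle p,\eta(q)\rangle-A(p)}\mu(dq),\tag{3.1}$$

where $V$ may take the value $+\infty$. The density of $M_q$ is proportional to $\exp(\langle p,\eta(q)\rangle-A(p)-V(p))$. It is integrable except for a $\mu$-null set of points $q$. The chain almost surely avoids this set, and we delete it.

**Theorem 2.** *Let $\pi$ be given by (3.1), and suppose that $V-\alpha A$ is convex for some $\alpha\ge0$. Then (1.3) holds with $\delta=B_A$. For every starting point $P_0=p_0\in\mathcal P$ we have $D_n\to0$, and with $\Delta_0=\int\delta(p,p_0)\,\pi_1(dp)$,*

$$D_{n-1}\le\frac{\Delta_0}{n}\quad(\alpha=0),\qquad D_{n-1}\le\frac{\alpha\Delta_0}{(1+\alpha)^n-1}\quad(\alpha>0).\tag{3.2}$$

*More generally, the same conclusions hold with $\delta=B_\phi$ for any differentiable $\phi$ such that $\phi-A$ and $V+A-(1+\alpha)\phi$ are convex.*

*Proof.* The first assertion is the case $\phi=A$ of the last. Direct calculation gives $D(K_{p'}\|K_p)=B_A(p,p')$. This is at most $B_\phi(p,p')$ because $\phi-A$ is convex, so (2.4) holds. Lemma 1, applied to $M_q$ and $(1+\alpha)\phi$, gives (2.3). Hence Theorem 1 applies.

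The choice $\nu=\pi_1$ in (2.5) gives (3.2). If instead $\nu$ is $\pi_1$ conditioned on a compact set $C\subset\mathcal P$, then $\Delta(\nu,\rho_0)<\infty$, and (2.5) gives $\lim D_n\le-\log\pi_1(C)$. Letting $C$ exhaust $\mathcal P$ proves $D_n\to0$. □

**Example.** We show that the ratio $1/(1+\alpha)$ in (3.2) cannot be improved, and that $\Delta_0$ cannot be replaced by an initial divergence.

Let $K_p$ be the gamma distribution with shape $N$ and rate $p$. Let $\pi_1$ be the gamma distribution with shape $\alpha N+1$ and rate $1$. Then $A=-N\log p$ up to a constant, and $V-\alpha A$ is affine. With independent standard gamma variables $G_n,G_n'$ of shapes $(1+\alpha)N+1$ and $N$,

$$P_{n+1}=\frac{G_n}{1+G_n'/P_n}\le P_n\frac{G_n}{G_n'}.\tag{3.3}$$

Let $\lambda>\lambda'>1+\alpha$. For large $N$ we have $E\log(G_n/G_n')<\log\lambda'$. Start the chain at $p_0=(\lambda')^{-n}$ and let $n\to\infty$. By (3.3), $P_n\to0$ in probability, so $D_{n-1}\to\infty$. On the other hand $\Delta_0=O((\lambda')^n)$. Hence no bound of the form $\mathrm{const}\cdot\lambda^{-n}\Delta_0$ is valid.

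Next fix $n$ and $N$, and let $\rho_0$ be uniform on $(0,\varepsilon)$. Then $D(\rho_0\|\pi_1)=(\alpha N+1)\log(1/\varepsilon)+O(1)$. By (3.3), for each $\tau>0$ there is a $c$ such that $\rho_n((0,c\varepsilon))\ge1-\tau$ for all $\varepsilon$. Since $\pi_1((0,c\varepsilon))=O(\varepsilon^{\alpha N+1})$, it follows that

$$D(\rho_n\|\pi_1)/D(\rho_0\|\pi_1)\to1\quad\text{as }\varepsilon\to0 .$$

So no power of this chain is a strict contraction for the divergence.

We now turn to two convex sets. Let $\mathcal P,\mathcal Q$ be finite dimensional convex sets, each open in its affine hull. Let $a,b$ be positive log-concave probability densities on them. Suppose that

$$d(p,q)=\phi(p)-\langle p,\eta(q)\rangle+\psi(q)\tag{3.4}$$

is jointly convex and bounded below, with $\phi$ differentiable. For $\beta>0$ let $\pi$ have the density $Z_\beta^{-1}e^{-\beta d(p,q)}a(p)b(q)$.

**Theorem 3.** *Under these assumptions (1.3) holds with $\alpha=0$ and $\delta=\beta B_\phi$. If $P_0=p_0$ and $R=\sup_pB_\phi(p,p_0)$, then*

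$$D_{n-1}\le\frac{\beta R}{n},\qquad E\,d(P_n,Q_{n-1})\le-\frac{\log Z_\beta}{\beta}+\frac Rn.\tag{3.5}$$

*Proof.* The measures $K_p$ form an exponential family with statistic $\beta\eta$ and base measure $e^{-\beta\psi}b\,dq$. Its function $A$ satisfies

$$\beta\phi(p)-A(p)=-\log\int e^{-\beta d(p,q)}b(q)\,dq .$$

This is convex, since marginals of log-concave functions are log-concave (Prékopa (1973)). Also $V+A-\beta\phi=-\log a+\log Z_\beta$ is convex. Thus Theorem 2 applies with $\beta\phi$ in place of $\phi$.

For the last inequality in (3.5), use $\int F\,d\gamma\le D(\gamma\|\pi)+\log\int e^Fd\pi$, with $F=\beta d$ and $\gamma$ the distribution of $(P_n,Q_{n-1})$. □

*Remarks.* As $\beta\to\infty$, the term $-\beta^{-1}\log Z_\beta$ tends to $\inf d$. The second bound in (3.5) then becomes the bound that (1.1) gives for alternating minimization. For the role of joint convexity in the deterministic case see Bauschke, Combettes and Noll (2006).

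The theorem applies to $d=D(P\|Q)$ on bounded convex sets of positive measures on a finite set $X$. Here $\phi(P)=\sum P(x)\log P(x)$, and

$$B_\phi(P,P')=D(P\|P')+P'(X)-P(X)$$

is the function $\delta$ used by Csiszár and Tusnády. If $\mathcal P$ consists of probability distributions, some starting point has $R\le\log(2|X|)$. Indeed, the entropy maximizer $P^\circ$ in the closure of $\mathcal P$ satisfies $D(P\|P^\circ)\le\log|X|$ by their Lemma 2, and we may start at the midpoint of $P^\circ$ and any element of $\mathcal P$.

The quantum relative entropy on bounded convex sets of positive definite matrices is also jointly convex and of the form (3.4).

## 4. Geometric convergence for the informational divergence

We now allow $P$ to have an arbitrary, possibly discrete, distribution. Let $\mathcal P$ be the set of probability measures on a standard Borel space $X$, and let $w$ be a distribution on $\mathcal P$. Let $\mathcal Q=\Theta\subset\mathbb R^k$ be open and convex, with a positive log-concave probability density $b$. Let $h_\theta(x)>0$ be measurable in $x$ and affine in $\theta$, with $h_{\theta^\circ}\equiv1$ for some $\theta^\circ\in\Theta$. For a real number $N\ge1$ put

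$$L_P(\theta)=\exp\Big(N\int\log h_\theta\,dP\Big),\qquad L(\theta)=\int L_P(\theta)\,w(dP),$$

$$\pi(dP,d\theta)\propto L_P(\theta)\,w(dP)\,b(\theta)\,d\theta.\tag{4.1}$$

The positivity of $h$ implies that its gradient in $\theta$ is bounded, and that $h$ is bounded away from zero on compact subsets of $\Theta$, both uniformly in $x$. This justifies the differentiations below. Our hypothesis in this section is

$$L^{1/N}\text{ is concave on }\Theta.\tag{4.2}$$

Write $\operatorname{Ent}_\mu g=\int g\log g\,d\mu-\int g\,d\mu\,\log\int g\,d\mu$. Fix a measurable function $g$ on $\mathcal P$, bounded between positive constants, and put

$$f(\theta)=\int g\,dM_\theta,\qquad J(\theta)=\operatorname{Ent}_{M_\theta}g .$$

In the next two lemmas all functions are restricted to a segment $\theta_t=(1-t)\theta_0+t\theta_1$ in $\Theta$ and regarded as functions of $t\in[0,1]$. We write $\omega=t(1-t)$.

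**Lemma 2.** *There are functions $s,\tilde s:(0,1)\to(0,1)$ such that*

$$\omega(\log L)'=N(s-t),\qquad\omega f'=Nf\,(\tilde s-s),\tag{4.3}$$

$$J\ge Nf\,[\xi\tilde s-\log(1-s+se^\xi)]\quad\text{for every real }\xi.\tag{4.4}$$

*Proof.* Put $z=th_1/h_t\in(0,1)$ and $S=\int z\,dP$. Then $\omega(\log L_P)'=N(S-t)$. Let $s$ and $\tilde s$ be the means of $S$ under $M_t$ and $gM_t/f$. Differentiating $L$ and $fL=\int gL_P\,dw$ gives (4.3).

Put $\kappa=1-t+te^\xi$ and $\tau=te^\xi/\kappa$. From $e^{\xi z}\le1-z+ze^\xi$ we get $h_te^{\xi z}\le\kappa h_\tau$. Therefore

$$\int e^{\xi NS}dM_t\le\kappa^N\frac{L(\tau)}{L(t)}\le\kappa^N\Big(1+\frac{(\tau-t)(s-t)}{\omega}\Big)^N=(1-s+se^\xi)^N .$$

The second step uses (4.2) and (4.3), and the last uses $\kappa(\tau-t)=\omega(e^\xi-1)$. Since

$$J/f=D(gM_t/f\,\|\,M_t)\ge\xi N\tilde s-\log\int e^{\xi NS}dM_t,$$

(4.4) follows. □

**Lemma 3.** *Let $r=e^{-W}L$ be a probability density on $[0,1]$, with $W$ smooth and convex. Then*

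$$\operatorname{Ent}_rf\le15000\,N I,\qquad\text{where } I=\int_0^1Jr\,dt .$$

*Proof.* By homogeneity assume $\int fr=1$. Then $\operatorname{Ent}_rf=\int H(f)r$, where $H(x)=x\log x-x+1$. Put $v=\sqrt f$ and $y=(v-1)^+$.

The supremum of the bracket in (4.4) is the divergence between the Bernoulli distributions with means $\tilde s$ and $s$. It is at least $2(\tilde s-s)^2$, and for $\tilde s\le s$ it is at least $(\tilde s-s)^2/(2s)$. Thus (4.3) gives

$$(\omega v')^2\le NJ/8,\qquad\text{and}\qquad(\omega v')^2\le NsJ/2\ \text{ where }v'\le0.\tag{4.5}$$

Let $m$ be the median of $r$. Interchanging $\theta_0$ and $\theta_1$ interchanges the two sides of $m$, so it suffices to prove $\int_0^mH(f)r\le7500NI$.

*Step 1: properties of $r$.* On $(0,m]$ put

$$F(t)=\int_0^tr,\qquad\lambda=r/F,\qquad u=\omega\lambda,\qquad\Lambda=1-\log(2F)\ge1 .$$

Since $r$ is log-concave, so are $F$ and $1-F$. Hence $\lambda$ is non-increasing, $r'/r\le\lambda$, and

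$$\log2\le-\log F\le(1-t)\lambda,\qquad F\le-\log(1-F)\le\frac{tr}{1-F}\le2tr .$$

It follows that

$$\frac1u=\frac1{t\lambda}+\frac1{(1-t)\lambda}\le4,\qquad\Lambda\le1+(m-t)\lambda\le\frac{5mu}t.\tag{4.6}$$

If $r'/r=-c<0$ at $m/2$, then $r(t+m/2)\le e^{-cm/2}r(t)$ for $m/2\le t\le 1-m/2$. This gives $1/2\le e^{-cm/2}$, so in every case $r'/r\ge-2/m$ at $m/2$. Since $(\log L)'\le N/t$, we obtain $W'(m/2)\le4N/m$. By the convexity of $W$ and (4.3),

$$u\ge\omega r'/r\ge Ns-5Nt/m\qquad(0<t\le m/2).\tag{4.7}$$

Thus $s\le u/N+5t/m$ for $t\le m/2$, and this is trivially true for $t>m/2$. Put $t_0=m/(20N)$. For $t_0\le t\le m$ we conclude that $s\le40ut/m$, and so by (4.6)

$$\Lambda s\le200u^2\qquad(t_0\le t\le m).\tag{4.8}$$

*Step 2: quadratic estimates.* By (4.5) and (4.6), $(v'/\lambda)^2\le2NJ$. Since $\int_t^m\lambda^2/r\le1/F(t)$, the Cauchy–Schwarz inequality gives

$$(v(t)-v(m))^2\le2NI/F(t).$$

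Integration by parts and the Cauchy–Schwarz inequality also give

$$\int_0^m(v-v(m))^2r\le4\int_0^m(v'/\lambda)^2r\le8N\int_0^mJr .$$

Adding the same estimate on $[m,1]$ yields $\|v-v(m)\|^2\le8NI$ in $L^2(r)$. As $\|v\|=1$, it follows that

$$(v(m)-1)^2\le8NI,\qquad\|v-1\|^2\le32NI,\qquad y^2\le12NI/F\ \text{ on }(0,m].\tag{4.9}$$

*Step 3: the interval $[t_0,m]$.* Let $Y=\int_{t_0}^my^2\Lambda r$. We have $\Lambda r=(F(\Lambda+1))'$ and $\Lambda+1\le2\Lambda$. Where $v'\le0$, (4.5) and (4.8) give $\Lambda(v'/\lambda)^2\le100NJ$. Integrating by parts,

$$Y\le y(m)^2+4\int_{t_0}^my\,(v')^-\Lambda\,\frac r\lambda\le8NI+40\sqrt{NIY},$$

so $Y\le1616NI$.

The second derivative of $H(v^2)$ with respect to $v$ is $4+4\log v$. By Taylor's formula,

$$H(f)\le2(v-1)^2(1+\log^+v)\le4(v-1)^2+y^2\log^+(y^2).\tag{4.10}$$

By (4.9), $\log^+(y^2)\le\Lambda+24NI$. Since $\int y^2r\le1$, we obtain

$$\int_{t_0}^mH(f)r\le128NI+Y+24NI\le1768NI.\tag{4.11}$$

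*Step 4: the interval $[0,t_0]$.* Put $H_+=H(\max(f,1))$ and $\chi(t)=(t_0-|t-t_0|)^+$. The integral of $(\chi rH_+)'$ is zero. Together with (4.3) and (4.7), this gives

$$\int\Big(\chi'-\frac{5N\chi}{(1-t)m}\Big)H_+r\le\int\frac{N\chi}\omega\big[(s-\tilde s)f\log^+f-sH_+\big]r .$$

The bracket vanishes for $f\le1$. For $f>1$ it equals $f[\xi\tilde s-s(e^\xi-1)]$ with $\xi=-\log f$, and this is at most $J/N$ by (4.4). On the support of $\chi$ we have $\chi/\omega\le2$ and $5N\chi/((1-t)m)\le1/2$. Therefore

$$\frac12\int_0^{t_0}H_+r\le\frac32\int_{t_0}^{2t_0}H_+r+2I .$$

By (4.9) and (4.10), the set where $f<1$ contributes at most $64NI$ to $\int H(f)r$. Using (4.11), we arrive at

$$\int_0^mH(f)r\le(4\cdot1768+4+64)NI<7500NI\quad\text{if } I>0,$$

and the integral vanishes if $I=0$. □

The next lemma shows that a single draw makes the divergence bounded in terms of $N$ alone.

**Lemma 4.** *For every $P\in\mathcal P$ we have $D(K_P\|\pi_2)\le2N(3+\log(N+1))$.*

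*Proof.* First, if $G>0$ is concave and its argument has a log-concave distribution, then

$$E\log G\ge\log EG-1.\tag{4.12}$$

Indeed, $\Pr\{G>x\}$ is log-concave in $x\ge0$. So $G$ is distributed as $\zeta(T)$, where $T$ is standard exponential and $\zeta$ is non-negative, non-decreasing and concave. Now $EG\le\zeta(1)$, $\zeta(T)\ge\zeta(1)\min(T,1)$, and $E\log\min(T,1)\ge-1$. This proves (4.12).

The functions $G_1=L_P^{1/N}$ and $G_2=L^{1/N}$ are concave. Let $E_i$ denote expectation for the log-concave density proportional to $G_i^Nb$, and let $\|\cdot\|$ be the norm of $L^{N+1}(b)$. With $\tau=1/(N+1)$, concavity gives

$$(G_j^NG_i\,b)((1-\tau)\theta+\tau\theta')\ge\tau(1-\tau)^N\,[G_j^{N+1}b(\theta)]^{1-\tau}\,[G_i^{N+1}b(\theta')]^{\tau}.$$

If $G_i$ is replaced by the constant $1$, the factor $\tau$ can be omitted. The Prékopa–Leindler inequality therefore yields

$$\int G_j^NG_i\,b\ge\frac{\|G_j\|^N\|G_i\|}{e(N+1)},\qquad\int G_j^Nb\ge\frac{\|G_j\|^N}e .$$

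Hence $E_iG_i\le e\|G_i\|$ and $E_jG_i\ge\|G_i\|/(e(N+1))$. By Jensen's inequality and (4.12),

$$E_i\log G_i-E_j\log G_i\le3+\log(N+1).$$

The sum of the left sides for $(i,j)=(1,2)$ and $(2,1)$ equals $[D(K_P\|\pi_2)+D(\pi_2\|K_P)]/N$. □

**Theorem 4.** *Let $\pi$ be given by (4.1), with $N\ge1$, and suppose (4.2). Put $C=15000$. Then for every initial distribution and every $n\ge0$,*

$$D_n\le\frac{CN}{1+CN}\,D(\rho_n\|\pi_1),\tag{4.13}$$

$$D_n\le2N(3+\log(N+1))\exp\Big(-\frac n{1+CN}\Big).\tag{4.14}$$

*Proof.* We first show that, for $g$ as above,

$$\operatorname{Ent}_{\pi_2}f\le CN\int J\,d\pi_2.\tag{4.15}$$

We use the localization lemma of Lovász and Simonovits (1993). It states that if two lower semicontinuous integrable functions on $\mathbb R^k$ have positive integrals, then both have positive integrals over some segment, with respect to a common weight $\ell^{k-1}$, where $\ell\ge0$ is affine. It also applies to continuous functions on a convex body: replace them by $0$ outside the body, and by their minimum with $0$ on its boundary.

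Suppose that (4.15) fails. Choose $c>\int f\,d\pi_2$ so that both $c-f$ and $f\log(f/c)-CNJ$ have positive $\pi_2$-integrals. They keep this property on a large convex body in $\Theta$. By localization, both have positive integrals over some segment in $\Theta$, for a probability density $r\propto\ell^{k-1}bL$. Approximating the log-concave factor $\ell^{k-1}b$, we may assume that $r$ is as in Lemma 3. But then $\int fr<c$, and so

$$\operatorname{Ent}_rf\ge\int f\log(f/c)\,r>CN\int Jr,$$

contradicting that lemma. This proves (4.15).

Since $\operatorname{Ent}_{\pi_1}g=\operatorname{Ent}_{\pi_2}f+\int J\,d\pi_2$, it follows that

$$\operatorname{Ent}_{\pi_2}f\le\frac{CN}{1+CN}\operatorname{Ent}_{\pi_1}g .$$

Truncation and Fatou's lemma extend this to every density $g$ of finite entropy. If $D(\rho_n\|\pi_1)<\infty$, take $g=d\rho_n/d\pi_1$. Then $f=d\sigma_n/d\pi_2$, and we obtain (4.13).

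Finally, Lemma 4 and convexity bound $D_0$. Now (4.14) follows from (4.13) and (2.1). □

*Remark.* Theorem 4 also applies to $d=D(P\|Q)$ in Theorem 3, with $N=\beta\ge1$, if $\mathcal P$ consists of probability distributions. There $L(Q)$ is proportional to $\int e^{-\beta D(P\|Q)}a(P)\,dP$. On the positive orthant this function is log-concave and homogeneous of degree $\beta$, which implies (4.2). Thus $O(\beta\log(\beta/\varepsilon))$ rounds reduce the divergence below $\varepsilon\le1/2$, whatever the two sets and the starting point.

## 5. Applications

**(A) Posterior sampling from incomplete data.** Let $h_\theta$, as in Section 4, be the density of a distribution $Q_\theta$ with respect to $Q_{\theta^\circ}$, and let $b$ be the prior. Suppose that only the values $y_j=T(x_j)$ of an independent sample $x_1,\dots,x_N$ are observed. The data augmentation algorithm of Tanner and Wong (1987), with one imputation, alternately draws the $x_j$ given $\theta$ and the data, and $\theta$ given the $x_j$. It is the sampling counterpart of the EM algorithm.

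Let $w$ be the law of the empirical distribution of independent draws from $Q_{\theta^\circ}(\cdot\mid T=y_j)$, $j=1,\dots,N$. Then the algorithm is alternating sampling for (4.1), and

$$L(\theta)=\prod_{j=1}^N\int h_\theta\,dQ_{\theta^\circ}(\cdot\mid T=y_j).$$

This is a product of $N$ positive affine functions, so (4.2) holds. By Theorem 4 and Pinsker's inequality, $O(N\log(N/\varepsilon))$ rounds bring the distribution of $\theta$ within $\varepsilon\le1/2$ of the posterior in total variation.

The implied constant is absolute. It does not depend on the dimension, the data, the map $T$, the log-concave prior or the starting point, and no identifiability is needed. Examples are mixtures with known components, contingency tables with missing entries, and censored observations with finitely many cells. In each case the prior may be a Dirichlet distribution with parameters at least $1$, restricted to any convex set of positive volume.

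Geometric convergence for mixtures, without an explicit rate, is due to Diebolt and Robert (1994). Rosenthal (1993) and Jonasson (2026) give large sample mixing times for certain finite models. The order $1/N$ of the contraction in (4.13) is optimal. For a two-point space, a uniform prior and constant $T$, the second eigenvalue of the chain is $N/(N+2)$ (Diaconis, Khare and Saloff-Coste (2008)). Small perturbations of $\pi_1$ along the eigenfunction show that the factor in (4.13) cannot be smaller than this. We have not tried to optimize $C$.

**(B) Proximal samplers.** To sample from a log-concave density $e^{-V}$ on $\mathbb R^k$, one may choose an auxiliary exponential family and run the chain for (3.1).

If $K_p$ is Gaussian with mean $p$ and covariance $h$ times the identity, then $\delta(p,p')=|p-p'|^2/(2h)$. Theorem 1 and (2.1) give

$$D(\rho_n\|\pi_1)\le\frac{W_2^2(\rho_0,\pi_1)}{2hn},$$

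where $W_2$ is the quadratic Wasserstein distance. This is the bound of Chen et al. (2022), improved by a factor $2$.

For a general family we obtain the sampler of Gopi et al. (2023) and Gu, Shi and Tian (2026). Suppose that $V-\alpha A$ is convex with $\alpha>0$, and that $p_0\in\mathcal P$ minimizes $V$. Differentiating along the segment from $p_0$ to $p$ gives $\alpha B_A(p,p_0)\le V(p)-V(p_0)$. Moreover, convexity gives

$$\int e^{-t(V-V(p_0))}dp\le t^{-k}\int e^{-(V-V(p_0))}dp\qquad(0<t\le1),$$

and letting $t\uparrow1$ shows that $\int(V-V(p_0))\,d\pi_1\le k$. Thus $\alpha\Delta_0\le k$, and (3.2) becomes

$$D(\rho_n\|\pi_1)\le\frac k{(1+\alpha)^n-1}.\tag{5.1}$$

The number of rounds needed from this single starting point is therefore logarithmic in the dimension. A $\chi^2$ bound instead involves the logarithm of an initial $\chi^2$-divergence, which without a warm start is typically at least of the order of the dimension. Gu, Shi and Tian obtain entropic convergence only under an additional hypothesis on $A$. None is needed for (5.1), although our assumption on $V$ is stronger than the Poincaré inequality under which their $\chi^2$ bound holds.

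**(C) Conjugate priors and probit regression.** For a conjugate prior, $V-\alpha A$ is affine. Diaconis, Khare and Saloff-Coste (2008) analyzed the resulting Gibbs samplers for the classical families by orthogonal polynomials. Theorem 2 applies to every exponential family (3.1) with a proper conjugate prior, in every dimension.

In the probit sampler of Albert and Chib (1993), with design matrix $U$, the measure $K_p$ is a Gaussian with mean $Up$ and identity covariance, restricted to an orthant. Take $\phi(p)=|Up|^2/2$. Then $\phi-A$ is the negative log-likelihood up to a constant, and it is convex. Also $V+A-\phi$ is the negative logarithm of the prior, up to a constant. Hence for every log-concave prior with a proper posterior,

$$D(\rho_n\|\pi_1)\le\frac1{2n}\int|U(p-p_0)|^2\,\pi_1(dp).$$

For geometric rates under Gaussian priors see Lee and Zhang (2024).
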